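# A SHARP SPECTRAL TOLERANCE FOR THE MODEL LEARNED BY LOW-RANK SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank product can be refactorized before every gradient step without changing the function it represents. Recent work bounds how much one step can vary when the factors minimize a spectral curvature criterion to relative accuracy $\varepsilon$. We determine how much the trained model can vary. For SGD with step size $\eta\to0$ and persistent noise near a manifold of minimizers, and for criteria with a smooth nondegenerate optimum, the limiting trajectories of all $\varepsilon$-accurate solvers are exactly the solutions of an explicit differential inclusion. The threshold is $\varepsilon\asymp\eta$. Below it, every solver learns the same model. Above it, a solver that never sees the next sample can drive SGD along any continuous path of minimizers, under a spanning condition that we prove for matrix completion, generic matrix sensing and adapters with nondegenerate example gradients. Moreover, every smooth vector field is then the implicit bias of a fixed refactorization rule that is exactly optimal at every minimizer. For the largest eigenvalue in least squares, even $\varepsilon=0$ is insufficient. Exactly flattest factorizations can apply any orientation-preserving latent transformation to the unseen predictions in $O(\eta^{-3/2})$ steps, and this exponent is optimal.

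## 1 INTRODUCTION

Training a product $M=UV$ requires a choice among the pairs $(UG,G^{-1}V)$, and the gradient step depends on that choice (Arora et al., 2018). Several methods for low-rank adapters remake the choice at every iteration (Zhang et al., 2025; Castin et al., 2026). Anonymous (2026) studies choices that nearly minimize a spectral function of the curvature. Under a coverage condition, a relative spectral excess $\varepsilon$ changes the step by $O(\eta\sqrt\varepsilon)$. Without coverage, even exact minimizers can give different steps. That paper also reports longer runs whose outcome depends on the representative returned by the solver, and its theory does not cover them.

The object of interest in training is the final model. *Which models can be learned when the factors are spectrally optimal to accuracy $\varepsilon$ at every step?* Noisy SGD selects among minimizers over about $\eta^{-2}$ steps (Blanc et al., 2020; Li et al., 2022). Adding up one-step bounds over this horizon suggests the requirement $\varepsilon\ll\eta^2$. Treating the errors as independent noise suggests that $\varepsilon\ll1$ is enough. The true requirement is $\varepsilon\ll\eta$, and far above it the choice of minimizer can pass entirely to the solver.

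**A three-coordinate example.** Fit $M=uv\in\mathbb R^3$, with $v$ a scalar, to noisy observations of its first two entries. The third entry is a prediction on an unseen input. Refactorize to minimize the trace of the curvature, and run $s/\eta^2$ steps. As $\eta\to0$, an exact solver multiplies the unseen prediction by $e^{-s/3}$. A solver that keeps the current factors whenever they meet the tolerance $\varepsilon=\eta^{0.99}$ leaves it unchanged. At $\varepsilon=c\eta$, every solver shrinks it if $c<\pi/(24\sqrt2)$, and some solver makes it grow exponentially if $c$ is larger (Section 6).

**Contributions.**

- **All learnable trajectories.** Theorem 1 identifies the set of limits over all history-dependent solvers, in every regime of $\varepsilon/\eta$. Corollary 2 gives the threshold and a finite-$\eta$ error bound.
- **Complete control above the threshold.** The $k(k+1)/2$ gauge parameters can steer the model in every direction along the minimizers (Theorem 3). One smooth memoryless rule suffices to produce any prescribed implicit bias (Theorem 4).
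- **No safe tolerance for $\lambda_{\max}$.** In underdetermined least squares, exact minimizers of the largest eigenvalue steer the model in $\Theta(\eta^{-3/2})$ steps, faster than the implicit bias of SGD acts (Theorem 5).

## 2 THE REFACTORIZED TRAINING PROBLEM

**The loss.** Let $\mathcal O$ be an open subset of the manifold of $m\times n$ matrices of rank $k$. A sample $\xi$ has loss $h(\rho(M);\xi)$. The smooth submersion $\rho:\mathcal O\to\mathbb R^d$ records the training predictions. The function $h$ is smooth in its first argument, with each derivative locally bounded uniformly in $\xi$. For $\bar h=\mathbb E\,h(\cdot\,;\xi)$ we assume

$$\nabla\bar h(0)=0,\qquad Q=\nabla^2\bar h(0)\succ0,\qquad \Sigma=\operatorname{Cov}\nabla h(0;\xi)\succ0. \tag{1}$$

Thus $\Gamma=\rho^{-1}(0)$ is a manifold of local minimizers that the training data cannot distinguish. The standard case is regression with bounded, freshly drawn label noise, in any smooth network whose tangent kernel with respect to the factors is nonsingular.

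Let the smooth matrices $A_i(M)$ represent $d\rho_i$, and put $A(w)=\sum_iw_iA_i$. The sample gradient is $D=A(\nabla h(\rho;\xi))$ and its mean is $\bar D=A(\nabla\bar h(\rho))$. Norms and inner products are Frobenius.

**The iteration.** A *reference rule* assigns to each $M$ a factorization $(U,V)$, defined up to $O(k)$ and locally smooth in $M$. Another factorization $(UG,G^{-1}V)$ has *coordinate* $T=GG^\top$. One simultaneous factor-gradient step from it gives

$$M_{t+1}=M_t-\eta\,\mathcal P_{T_t}(D_t)+\eta^2D_tM_t^\top D_t,\qquad \mathcal P_T(D)=UTU^\top D+DV^\top T^{-1}V. \tag{2}$$

A *solver* chooses $T_t$ from the whole past, possibly at random. The independent sample $\xi_t$ is drawn afterwards. Runs start at $M_0\in\Gamma$. A run that leaves $\mathcal O$ counts as infinitely far from every path.

**The spectral criterion.** Write $J^*D=(DV^\top,U^\top D)$. The curvature is $H=\sum_{ij}\tilde Q_{ij}(J^*A_i)(J^*A_j)^\top$, where $\tilde Q(M)\succ0$ is smooth and equals $Q$ on $\Gamma$. This includes the Gauss–Newton matrix, and on $\Gamma$ it is the exact factor Hessian. Following Anonymous (2026), put $\mathcal W(T)(X,Y)=(XT^{-1},TY)$ and

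$$F(T)=\Phi\big(H^{1/2}\mathcal W(T)H^{1/2}\big),\qquad \mathcal A_\varepsilon(M)=\{T\succ0:F(T)\le(1+\varepsilon)\inf F\}. \tag{3}$$

A solver is *$\varepsilon$-accurate* if $T_t\in\mathcal A_\varepsilon(M_t)$ at every step. We call the criterion *regular* in either of two cases.

1. $\Phi(H)=\operatorname{Tr}(H^j)$ for an integer $j\ge1$, and both $\sum_iU^\top A_iA_i^\top U$ and $\sum_iVA_i^\top A_iV^\top$ are positive definite on $\mathcal O$.
2. $\Phi=\lambda_{\max}$, and every $M\in\mathcal O$ has a minimizing factorization with a simple top mode $(X,Y)$ whose active Gram $X^\top X=YY^\top$ is invertible.

These are the cases most favorable to one-step certification, since every gradient is covered. The minimizing factorization is then a smooth reference rule, and we adopt it. Lemma 7 shows that, for small $\varepsilon$ and uniformly on compact sets,

$$I+(1-C\sqrt\varepsilon)\sqrt\varepsilon\,\mathcal B_M\ \subseteq\ \mathcal A_\varepsilon(M)\ \subseteq\ I+(1+C\sqrt\varepsilon)\sqrt\varepsilon\,\mathcal B_M, \tag{4}$$

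where $\mathcal B_M=\{\Delta\in\mathbb S^k:\nabla^2F(I)[\Delta,\Delta]\le2F(I)\}$. A coordinate budget containing the reference in its interior is therefore inactive, and we omit it.

## 3 FROM SPECTRAL ACCURACY TO THE LEARNED MODEL

**Fast and slow variables.** The derivative of the response in the coordinate is

$$\mathcal P'_\Delta(D)=U\Delta U^\top D-DV^\top\Delta V. \tag{5}$$

Define the kernel $K\succ0$, a projection $\Pi$ of tangent vectors, and a covariance $\Lambda\succ0$ by

$$K_{ij}=\langle A_i,\mathcal P_I(A_j)\rangle,\qquad \Pi Z=Z-\mathcal P_I\big(A(K^{-1}d\rho\,Z)\big),\qquad KQ\Lambda+\Lambda QK=K\Sigma K. \tag{6}$$

On $\Gamma$, the map $\Pi$ projects onto $T_M\Gamma$ along the reference step directions. The scaled residual $z=\rho/\sqrt\eta$ fluctuates around the law $N(0,\Lambda)$.

A *slow coordinate* is a smooth map $\Psi$ from a neighborhood of $\Gamma$ to $\Gamma$ such that

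$$\Psi(M)=M\ \text{ and }\ d\Psi=\Pi\ \text{ on }\Gamma,\qquad d\Psi\,\mathcal P_I(\bar D)=O(\|\rho\|^3). \tag{7}$$

Lemma 8 constructs one. If $M^+$ is the result of one step from $M\in\Gamma$ with $T=I$, the *reference drift* is $b(M)=\lim_{\eta\to0}\eta^{-2}\,\mathbb E[\Psi(M^+)-M]$. The *steering set* is

$$\mathcal Z(M)=\Big\{\mathbb E_{z\sim N(0,\Lambda)}\,\Pi\,\mathcal P'_{\Delta(z)}\big(A(Qz)\big)\ :\ \Delta:\mathbb R^d\to\mathcal B_M\text{ measurable}\Big\}. \tag{8}$$

It is a compact, convex, symmetric subset of $T_M\Gamma$. Let $\Gamma^\circ$ be the open set of points at which it spans $T_M\Gamma$.

**Theorem 1 (The set of learnable trajectories).** *Let the criterion be regular. Let $(\eta,\varepsilon)\to(0,0)$ along a sequence with $\sqrt\varepsilon/(\sqrt\eta+\sqrt\varepsilon)\to\alpha\in[0,1]$, and put $\theta=\eta^{3/2}(\sqrt\eta+\sqrt\varepsilon)$. Consider the absolutely continuous solutions in $\Gamma$ of*

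$$\dot\gamma\in(1-\alpha)\,b(\gamma)+\alpha\,\mathcal Z(\gamma),\qquad\gamma(0)=M_0,\qquad 0\le s\le\bar s. \tag{9}$$

*(a) Suppose all solutions remain in one compact subset of $\Gamma$ up to time $\bar s$. Then every sequence of $\varepsilon$-accurate solvers satisfies*

$$\inf_{\gamma\text{ solves (9)}}\ \sup_{s\le\bar s}\|M_{\lfloor s/\theta\rfloor}-\gamma(s)\|\to0\quad\text{in probability.}$$

*(b) For every solution $\gamma$, some sequence of $\varepsilon$-accurate solvers satisfies $\sup_{s\le\bar s}\|M_{\lfloor s/\theta\rfloor}-\gamma(s)\|\to0$ in probability.*

**Proof idea and use.** The solver cannot correlate its error with the next sample. It can correlate it with the current mean gradient, which the noise keeps at size $\sqrt\eta$. A coordinate error $\sqrt\varepsilon$ then produces a mean displacement $\eta\sqrt\eta\sqrt\varepsilon$ along $\Gamma$, where no force opposes it. The reference drift is $\eta^2$ per step, so the two balance at $\varepsilon\asymp\eta$. Appendix A shows that no solver can alter the limiting law of $z$, which gives (a). For (b), the solver maximizes its mean displacement toward the target path, a linear problem over the ellipsoid $\mathcal B_M$.

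**Corollary 2 (The threshold).** *Let the criterion be regular, and view runs as paths $s\mapsto M_{\lfloor s/\eta^2\rfloor}$ on $[0,\bar s]$. In (a) and (b), assume that $\dot\gamma_0=b(\gamma_0)$, $\gamma_0(0)=M_0$ has a solution on this interval.*

*(a) For each $\beta<1/2$ there is a constant $C$ such that, for all small $\eta$ and all $\varepsilon\le\eta$, every $\varepsilon$-accurate solver satisfies*

$$\mathbb E\Big[1\wedge\sup_{s\le\bar s}\|M_{\lfloor s/\eta^2\rfloor}-\gamma_0(s)\|\Big]\le C\big(\sqrt{\varepsilon/\eta}+\eta^\beta\big). \tag{10}$$

*(b) If $\varepsilon/\eta\to c\in(0,\infty)$, the limits, in the sense of Theorem 1, are the solutions of $\dot\gamma\in b(\gamma)+\sqrt c\,\mathcal Z(\gamma)$. There is more than one whenever $\mathcal Z(M_0)\ne\{0\}$.*

*(c) If $\varepsilon/\eta\to\infty$, every continuous path in $\Gamma^\circ$ starting at $M_0$ is the uniform limit in probability of $\varepsilon$-accurate runs.*

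Hence, when $\mathcal Z(M_0)\neq\{0\}$, the tolerance determines the limiting trajectory if and only if $\varepsilon=o(\eta)$.

## 4 QUANTIFYING THE FREEDOM ABOVE THE THRESHOLD

A coordinate has only $k(k+1)/2$ parameters, whereas $\Gamma$ has dimension $k(m+n-k)-d$. The solver can, however, respond differently to each component of the residual. In the standard low-rank problems this reaches every direction.

**Theorem 3 (Steerable directions).** *Let the criterion be regular. In (b) and (c), $\rho_i(M)=\langle A_i,M\rangle-y_i$, and $\mathcal O$ is the set where $\rho$ is a submersion.*

*(a) Adapters. Suppose that $A_i=g_ix_i^\top$ at $M\in\Gamma$, and that for each $i$ the vectors $U^\top g_i$ and $Vx_i$ are neither parallel nor orthogonal. Then*

$$\operatorname{span}\mathcal Z(M)=T_M\Gamma\cap\big\{XV+UY:\ \operatorname{col}X\subseteq\operatorname{span}\{g_i\},\ \operatorname{col}Y^\top\subseteq\operatorname{span}\{x_i\}\big\}.$$

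*In particular, $M\in\Gamma^\circ$ if the $g_i$ span $\mathbb R^m$ and the $x_i$ span $\mathbb R^n$.*

*(b) Matrix completion. If $k\ge2$ and the observed entries are nonzero and form a connected bipartite graph on all rows and columns, then $\Gamma^\circ=\Gamma$.*

*(c) Matrix sensing. If $(k-1)d>2k(m+n)$, then for almost every $(A_1,\dots,A_d)$ and every $y\ne0$ we have $\Gamma^\circ=\Gamma$. If also $k<\min(m,n)$ and $d<k\max(m,n)$, then for almost every $y$ the set $\Gamma$ is connected and contains all rank-$k$ interpolants.*

Part (a) describes a low-rank adapter (Hu et al., 2022) on a layer applied once per example, with input $x_i$ and backpropagated signal $g_i$. The only restriction it leaves is the one that every gradient step obeys. Under (c), Corollary 2 says that any rank-$k$ interpolant can be learned from any other while the spectral excess tends to zero. The trace powers are automatically regular in (b), in (c), and in (a) with full spans.

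The solvers of Theorem 1(b) depend on time and on $\eta$. The next result removes both dependences.

**Theorem 4 (Every vector field is an implicit bias).** *Let the criterion be regular, and let $f$ be any smooth tangent vector field on $\Gamma^\circ$. There is a smooth rule $M\mapsto T(M)$ near $\Gamma^\circ$, independent of $\eta$, with the following properties.*

*(a) It is exactly optimal on $\Gamma^\circ$, and its spectral excess elsewhere is $O(\bar h(\rho(M))-\bar h(0))$.*

*(b) With $T_t=T(M_t)$ and $M_0\in\Gamma^\circ$, the path $M_{\lfloor s/\eta^2\rfloor}$ converges in probability to the solution of $\dot\gamma=f(\gamma)$, $\gamma(0)=M_0$, uniformly on compact intervals of existence.*

The field $f$ may descend any regularizer, ascend the sharpness, or circulate forever. Knowing that a rule returns the flattest factorization of every minimizer therefore places no restriction on its implicit bias.

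## 5 THE LARGEST EIGENVALUE: STEERING WITH EXACT MINIMIZERS

For squared loss the active Gram of a simple top mode has rank one, so $\lambda_{\max}$ is not regular and has a continuum of exact minimizers (Anonymous, 2026, Proposition 4 and Appendix C.2). We now determine what this freedom does to the learned model.

Take the sample loss $\frac12\|(M-M_0)^\top x-\nu\|^2$. The bounded input $x$ is supported on the first $m_0<m$ coordinates, with second moment $P_0\succ0$ there. The noise $\nu$ is independent, bounded and centered, with positive definite covariance. The curvature $H$ is the pullback of the product Hessian. Split the rows into seen and unseen ones, and write

$$M(W)=\begin{bmatrix}U_\parallel\\ W\end{bmatrix}V_0,\qquad M_0=M(W_0),$$

where $U_\parallel$ and $V_0$ have rank $k$. The minimizers of rank $k$ are the matrices $M(W)$, and $WV_0$ contains the predictions on unseen inputs.

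**Theorem 5 (Exactly flattest factors do not determine the model).** *Let $k\ge2$, and suppose this factorization of $M_0$ minimizes $\lambda_{\max}$ with a simple top eigenvalue. For every $k\times k$ matrix $G$ with $\det G>0$ and every $\beta>0$, there is a constant $C$ with the following property. For all small $\eta$, there are a solver using only exact minimizers of $\lambda_{\max}$ and a time $t\le C\eta^{-3/2}$ such that*

$$\Pr\big(\|M_t-M(W_0G)\|\le\beta\big)\ge1-\beta.$$

*Conversely, for every solver with coordinates in a fixed compact set of positive definite matrices, $M_t\to M_0$ in probability whenever $t=o(\eta^{-3/2})$.*

The hypothesis holds, for example, when $P_0=I$, $U_\parallel^\top U_\parallel=V_0V_0^\top$, and the top singular value of $U_\parallel V_0$ is simple. If $W_0\ne0$, taking $G$ to be a multiple of $I$ makes the unseen predictions as small or as large as desired. Gradient steps leave $W$ unchanged and refactorizations multiply it on the right, so no solver can enlarge the column space of those predictions. Up to orientation and closure, the theorem reaches everything that this invariant allows.

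## 6 AN EXACT EXAMPLE

Let $m=3$, $n=k=1$ and $M_0=(1,0,1)^\top$. Write $M=(\mu_1,\mu_2,\mu_3)^\top$ and take the sample loss $\frac12(\mu_1-1-\xi_1)^2+\frac12(\mu_2-\xi_2)^2$, with independent uniform signs $\xi_i$. Use the trace criterion. The *lazy solver* starts at the optimal factorization and refactorizes only when the current factors violate the tolerance.

**Proposition 6 (An explicit critical constant).** *On the time scale $\eta^{-2}$, the limits for $\varepsilon/\eta\to c\in[0,\infty)$ are the solutions of*

$$\Big|\frac{d}{ds}\log\mu_3+\frac13\Big|\le\frac13\sqrt{c/c_*},\qquad c_*=\frac{\pi}{24\sqrt2}. \tag{11}$$

*For $\varepsilon=\eta^a$ with $0<a<1$, the lazy solver has the constant limit $\mu_3\equiv1$.*

The exponent in the threshold is thus already sharp for an ordinary warm-started solver. No adversary is needed.

## 7 RELATED WORK

**Coordinate selection.** Anonymous (2026) supplies the spectral objective, its growth inequality and the local geometry of $\lambda_{\max}$, all of which we use. Fang et al. (2026) describe all flattest minima of two-layer linear networks. RefLoRA and Balanced LoRA prescribe particular factorizations to improve convergence (Zhang et al., 2025; Castin et al., 2026). Teleportation changes gradient norm or curvature along a symmetry orbit, with observed effects on generalization (Zhao et al., 2022; 2024). These works do not characterize the set of models that refactorization can produce.

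**Implicit bias near minimizers.** Label noise drives plain SGD down the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022) derive the limiting dynamics using the projection method of Katzenberger (1991), and our slow coordinate is a truncated form of that projection. Damian et al. and Li et al. also construct circulating drifts by designing the noise. Li et al. (2025) treat preconditioners given by slowly varying gradient statistics. Each of these analyses fixes one algorithm, whereas we take the limit over all solvers at once.

Ziyin et al. (2024) study the equilibrium that noise creates within a symmetry orbit, which explains why the lazy solver stays nearly optimal. Liu (2026) applies feedback to limit motion within the orbit. Aladrah et al. (2026) design implicit biases by changing the parametrization. Theorem 4 keeps the parametrization, loss and noise fixed.

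**Controlled averaging.** Averaging a controlled two-scale diffusion to a differential inclusion is an established idea (Borkar & Gaitsgory, 2007). So is the creation of drift by small oscillations in a driving signal (Sussmann, 1991). Our proofs use the extremal-shift rule of Krasovskii & Subbotin (1988), the generator method of Barbour (1990), and the stability theorem of Filippov (1967). Here the control vanishes with the step size and preserves the represented function, and we prove the required discrete-time limit directly.

## 8 LIMITATIONS

The results concern small step sizes, finite rescaled time and one factored matrix. Constants depend on the problem, including its dimensions. The noise must persist at the minimizers, so noiseless interpolation is excluded. The upper bounds do not cover solvers that see the current sample. The steering rules use the full training residual and are not proposed as efficient optimizers. We do not treat repeated top eigenvalues or active budget constraints, and we do not determine the threshold when $\mathcal Z$ vanishes identically.

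## 9 CONCLUSION

A certificate for each step does not by itself certify the trained model. Gradient noise amplifies a response error $\sqrt\varepsilon$ into a model error $\sqrt{\varepsilon/\eta}$. Regular criteria must therefore be solved to accuracy $o(\eta)$ to determine the outcome. For the largest eigenvalue in underdetermined least squares, the rule that breaks ties must also be specified.

## GUIDE TO THE APPENDICES

Appendix A proves Theorem 1 and Corollary 2. Appendix B proves Theorems 3 and 4. Appendices C and D prove Theorem 5 and Proposition 6. All $O(\cdot)$ bounds are uniform on compact sets and over solvers. We write $\mathbb E_t$ for expectation conditional on everything before $\xi_t$ is drawn.

## A THE SET OF LEARNABLE TRAJECTORIES

### A.1 THE TOLERANCE ELLIPSOID

**Lemma 7.** *For a regular criterion, the minimizing factorization is unique up to $O(k)$ and locally smooth in $M$, and (4) holds.*

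*Proof.* In case 1, $\operatorname{Tr}(H\mathcal W(T))=\operatorname{tr}(P_UT^{-1})+\operatorname{tr}(P_VT)$, where the partial traces $P_U,P_V$ of $H$ are positive definite. Since $F$ dominates a positive multiple of the $j$th power of this function, it has a minimizer. In case 2 one exists by assumption. Take it as the reference.

We use two facts from Anonymous (2026, Appendix A.2). The function $F$ is convex, and at an interior minimizer

$$F(T)-F(I)\ge\operatorname{tr}[\mathsf P(T+T^{-1}-2I)],$$

where $\mathsf P$ is the mean of the partial traces of $H^{1/2}\nabla\Phi(H)H^{1/2}$. In case 1 this operator is $jH^j$, which dominates a positive multiple of $H$. In case 2, $\mathsf P$ is a positive multiple of the active Gram. So $\mathsf P\succ0$ in both cases.

Consequently the minimizer is unique, $\nabla^2F(I)\succ0$, and $\mathcal A_\varepsilon$ lies within $O(\sqrt\varepsilon)$ of $I$. Near the minimizer, $F$ is jointly smooth in the factors and $T$. The implicit function theorem gives smoothness of the rule, and $F(I+\Delta)=F(I)+\frac12\nabla^2F(I)[\Delta,\Delta]+O(\|\Delta\|^3)$ gives (4). □

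The proofs of Theorem 1 and Corollary 2(a) use nothing further about the criterion. **They hold for any reference rule and any sets satisfying (4), provided $\mathcal B_M$ is locally the image of the unit ball of $\mathbb S^k$ under a linear map $E_M$ that is smooth in $M$.** The map $E_M$ may be singular. Appendices B.2 and C use this generality.

### A.2 THE SLOW COORDINATE

**Lemma 8.** *A slow coordinate exists. For any slow coordinate, $b$ is a smooth tangent field on $\Gamma$.*

*Proof.* Put $N_i=\mathcal P_I(A(K^{-1}e_i))$ and $\Psi_1(M)=M-\sum_i\rho_iN_i$. Then $d\Psi_1=\Pi-\sum_i\rho_i\,dN_i$. Since $\Pi\mathcal P_I(A(w))=0$ for every $w$, and $\bar D=A(Q\rho)+O(\|\rho\|^2)$,

$$d\Psi_1\,\mathcal P_I(\bar D)=\Upsilon[\rho,\rho]+O(\|\rho\|^3)$$

for a smooth matrix-valued symmetric bilinear form $\Upsilon$. The eigenvalues of $KQ$ are positive, so the Lyapunov equation

$$2R[w,KQw]=-\Upsilon[w,w]\qquad(w\in\mathbb R^d) \tag{12}$$

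has a unique symmetric bilinear solution $R$, smooth in $M$. Because $d\rho\,\mathcal P_I(\bar D)=KQ\rho+O(\|\rho\|^2)$, the map $\Psi_1+R[\rho,\rho]$ satisfies (7). Composing it with the orthogonal projection $\operatorname{pr}$ of a tubular neighborhood onto $\Gamma$ preserves (7).

For $M\in\Gamma$, the curve $\eta\mapsto\Psi(M^+)$ lies in $\Gamma$ and has zero initial velocity. Its initial acceleration is therefore tangent to $\Gamma$, and $b$ is half its mean. □

### A.3 MOMENTS AND ONE STEP

Fix a compact $\Gamma_0\subseteq\Gamma$ containing $M_0$. Choose a compact neighborhood $\mathcal N$ of $\Gamma_0$ inside the domain of $\Psi$, on which $\bar h(\rho)-\bar h(0)$ and $\|\nabla\bar h(\rho)\|^2$ are comparable to $\|\rho\|^2$. Let $\tau$ be the first exit time from $\mathcal N$. Steps have size $O(\eta)$, so $M_\tau$ lies in a slightly larger compact set. Write

$$\rho_t=\rho(M_t),\qquad z_t=\rho_t/\sqrt\eta,\qquad\bar M_t=\Psi(M_t),\qquad\sigma=\sqrt\eta+\sqrt\varepsilon.$$

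Note that $\|M_t-\bar M_t\|\le C\|\rho_t\|$. Every martingale below is stopped at $\tau$.

**Lemma 9.** *Suppose the $T_t$ lie in a fixed compact set of positive definite matrices. For small $\eta$, every $q\ge1$, and all $t_0$ and $N$,*

$$\sup_t\mathbb E\big[\|z_t\|^q\mathbf 1_{t\le\tau}\big]\le C_q,\qquad \Big\|\max_{t_0\le t\le t_0+N}\|M_{t\wedge\tau}-M_{t_0\wedge\tau}\|\Big\|_{L^4}\le C\big(N\eta^{3/2}+\eta\sqrt N\big). \tag{13}$$

*Proof.* For $t<\tau$,

$$\rho_{t+1}=\rho_t-\eta K_t\nabla h(\rho_t;\xi_t)+O(\eta^2), \tag{14}$$

where $(K_t)_{ij}=\langle A_i,\mathcal P_{T_t}(A_j)\rangle$ is uniformly positive definite and is chosen before $\xi_t$. Put $L_t=1+(\bar h(\rho_t)-\bar h(0))/\eta$. Taylor expansion gives

$$\mathbb E_t[L_{t+1}-L_t]\le-c\eta L_t+C\eta,\qquad|L_{t+1}-L_t|\le C\sqrt{\eta L_t}.$$

For an integer $q$ it follows that

$$\mathbb E_tL_{t+1}^q\le L_t^q-cq\eta L_t^q+C_q\eta L_t^{q-1}\le(1-c'\eta)L_t^q+C_q'\eta.$$

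Multiply by $\mathbf 1_{t<\tau}$ and iterate from $L_0=1$ to obtain the first bound. The increment $M_{t+1}-M_t$ has size $O(\eta)$ and conditional mean $O(\eta^{3/2}(1+\|z_t\|))$. The Minkowski and Burkholder inequalities give the second bound. □

Bounding the maximum of $\|\rho_t\|^q$ by the sum, with $q$ large, gives

$$\mathbb E\max_{t\le\tau\wedge\bar s\eta^{-2}}\|\rho_t\|\le C_\beta\,\eta^\beta\qquad(\beta<1/2). \tag{15}$$

This covers the horizon of Theorem 1, because $\theta\ge\eta^2$.

**Lemma 10.** *Write $T_t=I+\sqrt\varepsilon\Delta_t\in\mathcal A_\varepsilon(M_t)$, with $\Delta_t\in(1+C\sqrt\varepsilon)\mathcal B_{M_t}$. For $t<\tau$, we have $\|\bar M_{t+1}-\bar M_t\|\le C\eta\sigma(1+\|z_t\|)$ and*

$$\mathbb E_t[\bar M_{t+1}-\bar M_t]=\eta^2b(\bar M_t)-\eta^{3/2}\sqrt\varepsilon\ \Pi\mathcal P'_{\Delta_t}(A(Qz_t))+O\big(\theta\sigma(1+\|z_t\|)^3\big), \tag{16}$$

*where the coefficients of the second term are evaluated at $M_t$.*

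*Proof.* Expand $\Psi$ along (2) in powers of $\eta$. The first-order term is $-\eta\,d\Psi\,\mathcal P_{T_t}(D_t)$. Since $d\Psi=\Pi+O(\|\rho_t\|)$ and $\Pi\mathcal P_I(D_t)=0$, it is $O(\eta(\|\rho_t\|+\sqrt\varepsilon))$. The remaining terms are $O(\eta^2)$, which proves the size bound. Their conditional mean is $\eta^2b(\bar M_t)+O(\eta^2(\|\rho_t\|+\sqrt\varepsilon+\eta))$.

For the mean of the first-order term, (7) gives $d\Psi\,\mathcal P_I(\bar D)=O(\eta^{3/2}\|z_t\|^3)$, while

$$d\Psi\,(\mathcal P_{T_t}-\mathcal P_I)(\bar D)=\sqrt{\eta\varepsilon}\ \Pi\mathcal P'_{\Delta_t}(A(Qz_t))+O\big(\eta\sqrt\varepsilon\|z_t\|^2+\varepsilon\sqrt\eta\|z_t\|\big).$$

The total error is at most $C\eta^{3/2}(\eta+\sqrt{\eta\varepsilon}+\varepsilon)(1+\|z_t\|)^3$, and $\eta^{3/2}\sigma^2=\theta\sigma$. □

### A.4 AVERAGING OVER A BLOCK

Let $\mathcal V(M)$ be the right-hand side of (9). Its support function is

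$$\mathcal H(M,p)=(1-\alpha)\langle p,b(M)\rangle+\alpha\,\mathbb E_{z\sim N(0,\Lambda)}\psi(M,p,z),\qquad \psi(M,p,z)=\max_{\Delta\in\mathcal B_M}\big\langle p,\Pi\mathcal P'_\Delta(A(Qz))\big\rangle.$$

The function $\psi$ is the norm of an expression bilinear in $(p,z)$ with smooth coefficients, and $\Lambda^{1/2}$ is smooth. Hence $\mathcal V$ is Lipschitz in Hausdorff distance on compact subsets of $\Gamma$.

Call a step *extremal for $p$* if $\Delta_t$ is $1-C\sqrt\varepsilon$ times a maximizer of $-\langle p,\Pi\mathcal P'_\Delta(A(Qz_t))\rangle$ over $\mathcal B_{M_t}$. By (4), such a step is $\varepsilon$-accurate.

**Lemma 11.** *Let $N=\lceil\eta^{-5/4}\rceil$. For a fixed $t_0$, put $\Omega=\{t_0+N\le\tau\}$ and $v=(\bar M_{t_0+N}-\bar M_{t_0})/(N\theta)$. Let $p$ be determined at time $t_0$, with $\|p\|\le1$. Uniformly over $t_0$, $p$ and $\varepsilon$-accurate solvers,*

$$\mathbb E\,\mathbf 1_\Omega\|v\|^2\le C,\qquad\mathbb E\,\mathbf 1_\Omega\big(\langle p,v\rangle-\mathcal H(\bar M_{t_0},p)\big)_+\to0.$$

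*If every step of the block is extremal for $p$, the second statement holds with the absolute value in place of the positive part.*

*Proof.* By Lemmas 9 and 10, the martingale part of $v$ has $L^2$ norm at most $C\sqrt N\eta\sigma/(N\theta)\le C\eta^{1/8}$, and the remaining part is bounded in $L^2$. This proves the first claim.

By (13), the quantity $r_t=\|M_t-\bar M_{t_0}\|\mathbf 1_{t\le\tau}$ has $L^2$ norm $O(\eta^{1/4})$ throughout the block. Put $\phi(z)=\psi(\bar M_{t_0},p,z)$. By (4) and the symmetry of $\mathcal B_M$,

$$-\big\langle p,\Pi\mathcal P'_{\Delta_t}(A(Qz_t))\big\rangle\le\phi(z_t)+C(r_t+\sqrt\varepsilon)\|z_t\|.$$

An extremal step attains $\phi(z_t)$ up to an error of the same size. In view of (16), it remains to prove

$$\mathbb E\,\mathbf 1_\Omega\Big|\frac1N\sum_{t=t_0}^{t_0+N-1}\phi(z_t)-\bar\phi\Big|\to0, \tag{17}$$

where the bar denotes the mean under $N(0,\Lambda)$. From here on, $K$ and $\Lambda$ are frozen at $\bar M_{t_0}$.

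The function $\phi$ has a uniformly bounded Lipschitz constant. Mollification approximates it uniformly, to any accuracy, by a function whose derivatives of orders one to three are bounded in terms of that accuracy alone. It therefore suffices to prove (17) for such a function. Let

$$\mathcal Lu=-\langle KQz,\nabla u\rangle+\tfrac12\operatorname{tr}(K\Sigma K\nabla^2u),\qquad u=-\int_0^\infty(e^{s\mathcal L}\phi-\bar\phi)\,ds.$$

Here $e^{s\mathcal L}\phi(z)=\mathbb E\,\phi(e^{-sKQ}z+\zeta_s)$, where $\zeta_s$ is a centered Gaussian whose covariance tends exponentially to $\Lambda$. Since $\|e^{-sKQ}\|\le Ce^{-cs}$, the integral converges, $u$ has bounded derivatives of orders one to three, and $\mathcal Lu=\phi-\bar\phi$.

By (14), $z_{t+1}-z_t=O(\sqrt\eta)$ and $K_t=K+O(r_t+\sqrt\varepsilon)$. The vector $\nabla h(\rho_t;\xi_t)$ has conditional mean $\sqrt\eta\,Qz_t+O(\eta\|z_t\|^2)$ and second moment $\Sigma+O(\sqrt\eta\|z_t\|)$. Taylor expansion gives

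$$\mathbb E_t[u(z_{t+1})-u(z_t)]=\eta\big(\phi(z_t)-\bar\phi\big)+\eta\,O\big((r_t+\sigma)(1+\|z_t\|)^2\big).$$

Sum over the block and divide by $N\eta\ge\eta^{-1/4}$. In $L^1$ on $\Omega$, the telescoping term is $O(\eta^{1/4})$, the martingale term is $O(\eta^{1/8})$, and the error term is $O(\eta^{1/4}+\sigma)$. This proves (17). □

### A.5 PROOF OF THEOREM 1

Use consecutive blocks of $N$ steps, with velocities $v_j$ and events $\Omega_j$. Each lasts $\delta=N\theta\to0$ in rescaled time, and there are $O(\eta^{-3/4})$ of them. By (13), the displacement within one block has fourth moment $O(\eta)$. The largest such displacement therefore tends to zero in probability.

Together with (15), this reduces both parts to the values $\bar M_{jN}$ with $jN\le\tau$. Moreover, if the run up to $\tau$ is uniformly close to a path in $\Gamma_0$, then $\tau$ exceeds the horizon, because $M_\tau$ is a fixed distance from $\Gamma_0$.

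**Part (a).** Let $\Gamma_0$ contain all solutions. We have $\operatorname{dist}(v,\mathcal V(M))=\max_{\|p\|\le1}(\langle p,v\rangle-\mathcal H(M,p))$. Applying Lemma 11 on an arbitrarily fine finite net of vectors $p$ gives

$$\sup_j\mathbb E\,\mathbf 1_{\Omega_j}\operatorname{dist}\big(v_j,\mathcal V(\bar M_{jN})\big)\to0.$$

Extend $\mathcal V$ to a bounded Lipschitz map on $\mathbb R^{m\times n}$ by $\tilde{\mathcal V}(x)=\chi(x)\mathcal V(\operatorname{pr}x)$. Here $\chi$ is a smooth cutoff, compactly supported in the tubular neighborhood and equal to one near $\Psi(\mathcal N)$. The quantity $\|x-\operatorname{pr}x\|^2$ is constant along solutions of the extended inclusion. Those that start at $M_0$ thus stay in $\Gamma$ and solve (9) while $\chi=1$. Hence they stay in $\Gamma_0$ and solve (9) throughout.

Let $x(s)$ interpolate the points $(j\delta,\bar M_{jN})$ linearly over the completed blocks. Then

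$$\int\operatorname{dist}\big(\dot x,\tilde{\mathcal V}(x)\big)\,ds\le\sum_j\delta\,\mathbf 1_{\Omega_j}\Big(\operatorname{dist}\big(v_j,\mathcal V(\bar M_{jN})\big)+C\delta\|v_j\|\Big)\to0\quad\text{in }L^1.$$

Filippov's theorem states that, for an $L$-Lipschitz inclusion with nonempty compact values and any absolutely continuous $x$, some solution with the same initial value lies within $e^{L\bar s}$ times this integral of $x$. That solution continues to time $\bar s$, which proves (a).

**Part (b).** Let $\Gamma_0$ be the image of $\gamma$, and put $e_j=\gamma(j\delta)-\bar M_{jN}$. During block $j$, take steps extremal for $p_j=e_j/\|e_j\|$, with $p_j=0$ if $e_j=0$. After $\tau$, use $T=I$. For almost every $s$ in the block,

$$\langle e_j,\dot\gamma(s)\rangle\le\mathcal H(\gamma(s),e_j)\le\mathcal H(\bar M_{jN},e_j)+C\|e_j\|(\|e_j\|+\delta).$$

The $e_j$ are bounded. Expanding the square of $e_{j+1}=e_j+\int_{j\delta}^{(j+1)\delta}\dot\gamma\,ds-\delta v_j$ therefore gives, on $\Omega_j$,

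$$\|e_{j+1}\|^2\le(1+C\delta)\|e_j\|^2+C\delta\,\big|\langle p_j,v_j\rangle-\mathcal H(\bar M_{jN},p_j)\big|+C\delta^2(1+\|v_j\|^2).$$

Since $e_0=0$, Gronwall's inequality and Lemma 11 show that the maximum of $\|e_j\|^2$ over completed blocks tends to zero in $L^1$. □

### A.6 PROOF OF COROLLARY 2

**(a)** Let $\Gamma_0$ be the image of $\gamma_0$. For $\varepsilon\le\eta$, Lemma 10 writes $\bar M_{t+1}-\bar M_t-\eta^2b(\bar M_t)$ as the sum of two terms. One has $L^1$ norm $O(\eta^2(\sqrt{\varepsilon/\eta}+\sqrt\eta))$. The other is a martingale increment with $L^2$ norm $O(\eta^{3/2})$. Sum over $\bar s\eta^{-2}$ steps and apply the Doob and Gronwall inequalities. With (15), this gives (10) for the run stopped at $\tau$. An exit forces a deviation of fixed size, so Markov's inequality bounds its probability by the same quantity.

**(b)** Since $\theta/\eta^2\to1+\sqrt c$, the first claim is Theorem 1 after a change of time. Write a nonzero element of $\mathcal Z(M_0)$ using $\Delta(z)=E_Mu(\Lambda^{-1/2}z)$, with $\|u\|\le1$. Keeping $u$ fixed defines a smooth selection of $\mathcal Z$ near $M_0$. Multiply it by a small cutoff that is nonzero at $M_0$, and add it to $b$. The resulting flow exists on $[0,\bar s]$, solves the inclusion, and has a different initial velocity from $\gamma_0$.

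**(c)** On a compact subset of $\Gamma^\circ$, the sets $\mathcal Z(M)$ contain tangent balls of a common radius. Every smooth path in $\Gamma^\circ$ therefore solves $\dot\gamma\in b+\sqrt c\,\mathcal Z$ for some finite $c$. By Theorem 1(b), it is a limit of $c\eta$-accurate runs, and these are eventually $\varepsilon$-accurate. Smooth approximation and a diagonal argument give all continuous paths. □

## B STEERABLE DIRECTIONS AND PRESCRIBED BIASES

### B.1 PROOF OF THEOREM 3

A vector $p$ annihilates $\mathcal Z(M)$ exactly when $\psi(M,p,\cdot)$ vanishes identically. Since $\mathcal B_M$ has interior, $\operatorname{span}\mathcal Z(M)=\Pi\operatorname{span}\{\mathcal P'_\Delta(A_i)\}$. In the factor space, let

$$\mathcal E=\operatorname{span}\big\{(A_iV^\top,\,U^\top A_i),\ (-A_iV^\top\Delta,\,\Delta U^\top A_i)\ :\ i\le d,\ \Delta\in\mathbb S^k\big\}.$$

The map $J(X,Y)=XV+UY$ sends these generators to $\mathcal P_I(A_i)$ and $\mathcal P'_\Delta(A_i)$. The former span $\ker\Pi$, so

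$$\operatorname{span}\mathcal Z(M)=\Pi J\mathcal E=T_M\Gamma\cap J\mathcal E. \tag{18}$$

In particular, $M\in\Gamma^\circ$ if $\mathcal E^\perp=0$. A pair $(X,Y)$ lies in $\mathcal E^\perp$ exactly when, for all $i$ and $\Delta$,

$$\langle A_i,U\Delta Y-X\Delta V\rangle=0,\qquad\langle A_i,XV+UY\rangle=0. \tag{19}$$

**(a)** Fix $i$ and put $a=U^\top g_i$, $c=Vx_i$. The generators for this example are $(g_iw^\top,w'x_i^\top)$, where $(w,w')$ equals $(c,a)$ or $(-\Delta c,\Delta a)$. Since $a$ and $c$ are independent, a symmetric $\Delta$ can take any values on them subject to $c^\top\Delta a=a^\top\Delta c$. The pairs $(-\Delta c,\Delta a)$ therefore fill the hyperplane $a^\top w+c^\top w'=0$. The pair $(c,a)$ lies outside it, because $a^\top c\ne0$. Thus $\mathcal E$ contains $(g_iw^\top,w'x_i^\top)$ for all $w,w'$. Summing over $i$ and using (18) proves (a).

**(b)** Let $(X,Y)\in\mathcal E^\perp$. Write $u_i,X_i$ for the rows of $U,X$, and $v_j,Y_j$ for the columns of $V,Y$, all viewed as vectors in $\mathbb R^k$. On each observed edge, $u_i^\top v_j\neq0$. If $u_i$ and $v_j$ were parallel on every edge, connectivity would give $\operatorname{rank}U=1$. So some edge satisfies the hypothesis of (a), and there $X_i=Y_j=0$.

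On every edge, (19) reads $u_i^\top\Delta Y_j=X_i^\top\Delta v_j$ for all $\Delta$. Since $u_i,v_j\ne0$, we have $X_i=0$ if and only if $Y_j=0$. Connectivity gives $(X,Y)=0$.

**(c)** We first show that if $(X,Y)$ is not a multiple of $(U,V)$, the map $\Delta\mapsto U\Delta Y-X\Delta V$ has rank at least $k-1$.

Suppose $X$ is not a multiple of $U$. Since $U$ is injective, some $w$ has $Xw\notin\mathbb R\,Uw$. Choose $e$ with $e^\top Uw=0$ and $e^\top Xw=1$. For $a$ with $e^\top Ua=0$, and $\Delta=wa^\top+aw^\top$,

$$e^\top(U\Delta Y-X\Delta V)=-\big(a+(e^\top Xa)w\big)^\top V.$$

If this vanishes, then $a=-(e^\top Xa)w$. Applying $e^\top X$ gives $e^\top Xa=0$, so $a=0$. The rank is thus at least $k-1$. The case where $Y$ is not a multiple of $V$ follows by transposition. If $(X,Y)=(tU,t'V)$ with $t\ne t'$, the map is injective.

Now consider all tuples $(A_1,\dots,A_d,U,V,X,Y)$ with full-rank $U,V$, with $(X,Y)\notin\mathbb R(U,V)$, and satisfying (19). They form a semialgebraic set of dimension at most $dmn+2k(m+n)-d(k-1)<dmn$. For almost every $(A_i)$ there is therefore no such tuple, at any factorization. For $(X,Y)=t(U,V)$, the second condition in (19) reads $2ty_i=0$, so $t=0$. Hence $\Gamma^\circ=\Gamma$.

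For connectivity, assume $m\ge n$. Call a full-rank $V$ *good* if $U\mapsto(\langle A_i,UV\rangle)_i$ is onto. Otherwise $A(w)V^\top=0$ for some unit vector $w$. For fixed $(w,V)$ this imposes $km$ independent linear conditions on $(A_i)$. For almost every $(A_i)$, the bad $V$ thus have codimension at least $km-(d-1)\ge2$. Since $k<n$, the good $V$ form a connected set.

The interpolating pairs with good $V$ form an affine bundle over this set, hence a connected manifold of dimension $k(m+n)-d$. The pairs with bad $V$ or with $\operatorname{rank}U<k$ have codimension at least two in the factor space, because $k<m$. For almost every $y$, those that interpolate $y$ form a semialgebraic set of dimension at most $k(m+n)-d-2$. Removing them leaves the bundle connected.

By Sard's theorem we may also take $y$ to be a regular value. The full-rank interpolating pairs then form a manifold of dimension $k(m+n)-d$ with a dense connected subset. Its image is connected, equals $\Gamma$, and contains every rank-$k$ interpolant. □

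### B.2 PROOF OF THEOREM 4

For a linear map $\Theta:\mathbb R^d\to\mathbb S^k$, put $\Upsilon_\Theta[w,w]=\Pi\mathcal P'_{\Theta w}(A(Qw))$. For $z\sim N(0,\Lambda)$,

$$\mathbb E\,\Upsilon_\Theta[z,z]=\sum_j\Pi\mathcal P'_{\Theta e_j}\big(A(Q\Lambda e_j)\big).$$

Since $Q\Lambda$ is invertible, this linear function of $\Theta$ is onto $T_M\Gamma$ at every $M\in\Gamma^\circ$. Let $\Theta_M$ be the least-norm solution of $\mathbb E\,\Upsilon_\Theta[z,z]=b-f$. It is smooth and $O(k)$-equivariant, and a partition of unity extends it to a neighborhood of $\Gamma^\circ$. Define

$$T(M)=\exp\big(\Theta_M\rho(M)\big).$$

Then $T=I$ on $\Gamma^\circ$ and the excess is $O(\|\rho\|^2)$, which proves (a).

Now regard $T(M)$ as a new reference rule. On $\Gamma^\circ$ it has the same $K$, $\Pi$ and one-step law as the old rule. Off $\Gamma^\circ$,

$$d\Psi\,\mathcal P_{T(M)}(\bar D)=\Upsilon_\Theta[\rho,\rho]+O(\|\rho\|^3).$$

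If $R$ solves (12) for $\Upsilon_\Theta$, then $\operatorname{pr}(\Psi+R[\rho,\rho])$ is a slow coordinate for the new rule. One step from $\Gamma^\circ$ gives $\rho=-\eta K\zeta+O(\eta^2)$, where $\zeta=\nabla h(0;\xi)$. By the last equation in (6),

$$\mathbb E\,R[K\zeta,K\zeta]=2\,\mathbb E\,R[z,KQz]=-\mathbb E\,\Upsilon_\Theta[z,z]=f-b.$$

This vector is tangent to $\Gamma$, so the new reference drift is $b+(f-b)=f$. Corollary 2(a), applied to the new rule with $\varepsilon=0$, proves (b). □

## C EXACT MINIMIZERS OF THE LARGEST EIGENVALUE

Let $\rho$ be a chart for the seen block, centered at $U_\parallel V_0$, on the manifold of $m_0\times n$ matrices of rank $k$. Then (1) holds and $\Gamma=\{M(W)\}$. The $A_i$ can be taken to vanish on the unseen rows. The $A_i$ and $H$ depend only on the seen block and its factors.

We use three facts from Anonymous (2026, Theorem 3, Proposition 4 and Appendix C.2), valid when the top eigenvalue $\lambda$ is simple with unit mode $(X,Y)$.

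- The convex function $F$ has gradient $\lambda T^{-1/2}(YY^\top-X^\top X)T^{-1/2}$.
- For this loss, $X$ and $Y$ have rank at most one. At a minimizer taken as reference, $X^\top X=YY^\top=\frac12aa^\top$, where $a$ is a unit top eigenvector of $VV^\top$.
- At such a minimizer, $\nabla^2F(I)$ has kernel $\{\Delta:\Delta a=0\}$.

### C.1 A SMOOTH FAMILY OF EXACT MINIMIZERS

Extend $(U_\parallel,V_0)$ to a smooth factorization of nearby seen blocks. Keep the vector $a$ of $M_0$, and restrict $F$ to the slice $\{I+aw^\top+wa^\top:w\in\mathbb R^k\}$. At $M_0$ the restricted Hessian is positive definite. The restriction therefore has a critical point that depends smoothly on the seen block.

At this point the full gradient has the form $cc^\top-c'c'^\top$, and $c^\top a\ne0$ by continuity. Criticality on the slice says $c(c^\top a)=c'(c'^\top a)$. Pairing with $a$ gives $|c^\top a|=|c'^\top a|$, so $c=\pm c'$ and the full gradient vanishes. By convexity the point is a global minimizer. After shrinking the chart, this defines a smooth reference rule. Along $\Gamma$ it returns the factors displayed in $M(W)$.

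Let $a(M)$ be its active direction, and put $\mathcal B_M=\{\Delta:\Delta a(M)=0,\ \|\Delta\|\le1\}$. For $T\in I+\sqrt\delta\,\mathcal B_M$, the operator $\mathcal W(T)$ fixes the top mode, so $\lambda$ remains an eigenvalue. For small $\delta$, the spectral gap keeps it the largest, uniformly on compact sets. The sets $I+\sqrt\delta\,\mathcal B_M$ thus consist of exact minimizers. They satisfy (4) with $\delta$ in place of $\varepsilon$, so Theorem 1 applies to them.

### C.2 THE STEERING SET

At $M(W)$, let $D=A(w)$. By (6), $\Pi\mathcal P'_\Delta(D)=\mathcal P'_\Delta(D)-\mathcal P_I(D')$ for a matrix $D'=A(w')$ that does not depend on $W$. This equals $XV_0+UY$, where now

$$X=-DV_0^\top\Delta-D'V_0^\top,\qquad Y=\Delta U^\top D-U^\top D'.$$

Its seen block $X_\parallel V_0+U_\parallel Y$ vanishes. Hence $X_\parallel=-U_\parallel\Xi$ and $Y=\Xi V_0$ for a unique $k\times k$ matrix $\Xi$, and its unseen block is $W\Xi V_0$.

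Put $G_U=U_\parallel^\top U_\parallel$, $G_V=V_0V_0^\top$, $B=U^\top DV_0^\top$ and $B'=U^\top D'V_0^\top$. Then $G_U\Xi=B\Delta+B'$ and $\Xi G_V=\Delta B-B'$, so

$$G_U\Xi+\Xi G_V=\Delta B+B\Delta. \tag{20}$$

As $w$ varies, $B$ ranges over all $k\times k$ matrices. If $\Delta a=0$, the right-hand side of (20) lies in the hyperplane $\{Z:a^\top Za=0\}$, and the choice $\Delta=I-aa^\top$ already fills it. The map $\Xi\mapsto G_U\Xi+\Xi G_V$ is invertible, and $G_Va=\mu a$ with $\mu>0$.

It follows that the inclusion $\dot\gamma\in\mathcal Z(\gamma)$ reads $\dot W\in W\mathfrak z$. Here $\mathfrak z$ is a fixed convex symmetric set with span

$$\mathfrak h=\{\Xi:a^\top(G_U+\mu I)\,\Xi\,a=0\}.$$

### C.3 PROOF OF THEOREM 5

Since $a^\top(G_U+\mu I)a>0$, we may complete $a$ to a basis by vectors orthogonal to $(G_U+\mu I)a$. In this basis, $\mathfrak h=\{\Xi:\Xi_{11}=0\}$. It contains $E_{22}$ and all $E_{ij}$ with $i\ne j$. The matrices $\exp(tE_{ij})$ generate $\mathrm{SL}(k)$, and $\exp(tE_{22})$ supplies every positive determinant. So $G$ is a finite product of exponentials of elements of $\mathfrak h$. Each such element is a positive multiple of a point of $\mathfrak z$. Some solution of $\dot W\in W\mathfrak z$ therefore joins $W_0$ to $W_0G$ in a finite time $\bar s$.

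We claim that, for some fixed small $\delta>0$ and all small $\eta$, a solver with values in $I+\sqrt\delta\,\mathcal B_M$ meets the probability bound at time

$$t=\big\lfloor\bar s/(\eta^{3/2}(\sqrt\eta+\sqrt\delta))\big\rfloor\le\bar s\,\delta^{-1/2}\eta^{-3/2}.$$

Otherwise, for every large $j$ the bound would fail for all such solvers at $\delta_j=1/j$ and some $\eta_j\le j^{-2}$. That contradicts Theorem 1(b) with $\alpha=1$.

The converse follows from the second bound in (13), with $t_0=0$ and $N=o(\eta^{-3/2})$. □

## D PROOF OF PROPOSITION 6

Write $M=uv$, and let $u_\parallel$ and $M_\parallel$ denote the first two entries. Here $Q=\Sigma=I$ and $\operatorname{Tr}H=2v^2+\|u_\parallel\|^2$. The reference has $\|u_\parallel\|^2=2v^2$. In coordinate $T$, the ratio $r=\|u_\parallel\|/|v|$ equals $\sqrt2\,T$, and the relative excess is $(T+T^{-1})/2-1$. Thus $\mathcal B_M=[-\sqrt2,\sqrt2]$.

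**The inclusion.** Put

$$\varphi=\log\mu_3-\tfrac23\log\|M_\parallel\|=\log|u_3|+\tfrac13\log|v|-\tfrac23\log\|u_\parallel\|,$$

and let $D_r$ be the component of $D$ along $M_\parallel$. One step changes $\varphi$ by

$$-\frac\eta3\Big(r-\frac2r\Big)D_r-\frac{\eta^2r^2}6D_r^2-\frac{\eta^2}{3r^2}\big(\|D\|^2-2D_r^2\big)+O(\eta^3).$$

At $r=\sqrt2$ the first term vanishes identically, so $\Psi=(1,0,e^\varphi)^\top$ is a slow coordinate. On $\Gamma$, the second-order terms have mean $-\eta^2/3$. The reference drift of $\log\mu_3$ is therefore $-1/3$.

The derivative of $r-2/r$ in $T$ at $T=1$ is $2\sqrt2$. In the variable $\log\mu_3$, the steering set is consequently an interval of radius $\frac43\mathbb E|z_1|$. We have $\Lambda=K/2$ and $K_{11}=\|u_\parallel\|^2+v^2=3/\sqrt2$. The squared radius is

$$\frac{16}9\cdot\frac2\pi\cdot\frac3{2\sqrt2}=\frac1{9c_*},$$

and Corollary 2 gives (11).

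**The lazy solver.** Consider plain SGD, and put $q_t=\|u_\parallel\|^2-v^2$. Then

$$q_{t+1}-q_t=\eta^2\big(v^2\|D\|^2-(u^\top D)^2\big),$$

with conditional mean $\eta^2(2v^2-\|u_\parallel\|^2+O(\|\rho_t\|^2))$. Both $v^2$ and $\|u_\parallel\|^2$ are smooth functions of $(q,\|M_\parallel\|)$, and $2v^2=\|u_\parallel\|^2$ initially. The conditional mean is therefore $O(\eta^2(|q_t-q_0|+\|\rho_t\|))$.

Stop the run when $(q_t,M_t)$ leaves a small neighborhood of its initial value, so that Lemma 9 applies. Over $\bar s\eta^{-2}$ steps, the maximum of the martingale part of $q_t$ is $O(\eta)$ in $L^2$. Gronwall's inequality and (15) give

$$\mathbb E\max_t\big(|q_t-q_0|+\|\rho_t\|\big)=O(\eta^\beta)\qquad(\beta<1/2).$$

Hence $v$ moves by $o(1)$ in probability, while $u_3$ is constant. With probability tending to one the run is never stopped, and $\mu_3\to1$ uniformly. The excess is $O((|q_t-q_0|+\|\rho_t\|)^2)$. Choosing $2\beta>a$ shows that it stays below $\eta^a$ with probability tending to one. On that event the lazy solver coincides with plain SGD. □
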